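# Nearly Tight Bounds for Continuum-Armed Bandits with Few Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm facing an oblivious adversary has to randomize. We ask how small its regret can be when it has only $b$ random bits for all $n$ trials. For $\alpha$-Hölder cost functions on $[0,1]^d$ and horizons $n\ge 2^{6b}$, we show that the optimal expected positive part of the regret is $n\,2^{-b/\max(2,\,d/\alpha)}$, up to a factor $O(b^{5/2})$. When $d\ge2\alpha$ the same holds for the expected regret itself, and full feedback would not improve the exponent. The bounds for the positive part extend to every compact metric space, and for finitely many arms they match up to a constant. It follows that Kleinberg's reduction to finitely many arms, which is nearly optimal with unlimited randomness, gives the wrong exponent when randomness is scarce.

## 1 Introduction

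In the continuum-armed bandit problem, an algorithm repeatedly picks a point of $[0,1]^d$ and is told only the cost of that point. The problem is due to Agrawal [1]. For $d=1$ and $\alpha$-Hölder costs, Kleinberg [11] showed that the optimal regret exponent is $\frac{\alpha+1}{2\alpha+1}$, even when an oblivious adversary chooses the costs. His algorithm **CAB1** runs a finite-armed algorithm such as **Exp3** [3] on a grid. The logarithm in his upper bound can be removed using [2], and the theory has since been extended to metric spaces [12] and to adaptive discretization against an adversary [16].

This paper starts from two remarks in [11]. The first, in footnote 3, is that a random step in the paper's convex optimization algorithm is there because of the adversary. The second, in Section 4, is that **CAB1** loses almost nothing by ignoring which grid points are close to which. We ask how far the adversarial guarantee can be derandomized, and find that the geometry matters a great deal for this question.

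An algorithm with $b$ random bits is a uniform choice among $N=2^b$ deterministic algorithms. We measure it by its expected regret $R_n$, and by the expected positive part $R_n^+$ of its regret. The second measure does not let lucky seeds cancel unlucky ones, so it also controls the probability of large regret. We prove that, for $n\ge N^6$, the minimax value of $R_n^+$ lies between

$$
\Omega\big(nN^{-1/\max(2,\,d/\alpha)}\big)\quad\text{and}\quad O\big(nN^{-1/\max(2,\,d/\alpha)}\log^{5/2}N\big).
$$

If $d\ge2\alpha$, the same bounds hold for $R_n$. For $K\le N$ unrelated arms and $n\ge N^6$, the minimax value of $R_n^+$ is $\Theta(n\sqrt{K/N})$.

The analysis of [11] adds a discretization error $nK^{-\alpha/d}$ to the worst-case $K$-armed regret. For $R_n^+$ it therefore cannot give better than $nN^{-\alpha/(2\alpha+d)}$. For Lipschitz costs on an interval this is $nN^{-1/3}$, whereas the correct order is $nN^{-1/2}$ up to logarithms.

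Our lower bounds hold at every horizon. For Lipschitz costs on an interval, they show that $R_n^+\le n^{2/3+o(1)}$ requires $(\frac23-o(1))\log_2 n$ random bits.

The closest earlier technique known to us is Newman's [15]: sample a list of seeds and take a union bound over all inputs. It has been used to remove shared randomness from multiplayer bandit algorithms [5, 9]. That union bound needs $N$ to grow polynomially with $n$, whereas our bounds apply with $N$ fixed and $n$ arbitrarily large. We know of no earlier determination of the dependence on $N$, even for finitely many arms. Our main lower bound adapts an argument of Canetti, Even and Goldreich [6] for samplers. The main new ingredient is the estimator of Section 5.

Two questions remain open. When $d<2\alpha$, we only place the minimax value of $R_n$, as opposed to $R_n^+$, between the orders $nN^{-\alpha/d}$ and $nN^{-1/2}\log^{5/2}N$. We also do not determine the tradeoff when $n<N^6$. We make no claim of computational efficiency.

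## 2 Terminology and Conventions

The strategy set is a compact metric space $(\mathcal S,\rho)$ of diameter 1. A cost function is *admissible* if it is 1-Lipschitz and takes values in $[0,1]$. The adversary fixes admissible functions $C_1,\dots,C_n$, knowing the algorithm but not its seed. Two cases are of particular interest.

**Finite-armed.** The set $\mathcal S$ has $K\ge2$ points at mutual distance 1. Every function into $[0,1]$ is admissible.

**Hölder.** Here $\mathcal S=[0,1]^d$ and $\rho(x,y)=(\|x-y\|/\sqrt d)^\alpha$, with $0<\alpha\le1$. This is the adversarial model of [11] up to constants. Indeed, a $[0,1]$-valued function in the class $ulL(\alpha,L,\delta)$ of that paper becomes admissible when divided by $d^{\alpha/2}\max(1,L,\delta^{-\alpha})$. Conversely, an admissible function multiplied by $\min(1,L)$ belongs to that class. We assume $L>0$.

An *algorithm with $N$ seeds*, where $N\ge2$, runs one of $N$ deterministic bandit algorithms, chosen uniformly at random. These may depend on $n$. We call them *copies*, index them by $[N]=\{1,\dots,N\}$, and imagine them all running on the same costs without communicating. If copy $i$ plays $u_{i,t}$ at time $t$, put

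$$
\mathrm{reg}_i=\sum_{t=1}^nC_t(u_{i,t})-\min_{x\in\mathcal S}\sum_{t=1}^nC_t(x),\qquad
R_n=\frac1N\sum_i\mathrm{reg}_i,\qquad R_n^+=\frac1N\sum_i(\mathrm{reg}_i)_+ .
$$

Thus $R_n\le R_n^+$. Let $\mathcal P(\Delta)$ be the largest size of a subset of $\mathcal S$ whose pairwise distances are at least $\Delta$, and define

$$
W=\sup_{0<\Delta\le1}\ \Delta\sqrt{\min\{1,\ \mathcal P(\Delta)/N\}} .
$$

We always have $W\ge N^{-1/2}$. In the finite-armed case with $K\le N$, we have $W=\sqrt{K/N}$. In the Hölder case $\mathcal P(\Delta)=\Theta(\Delta^{-d/\alpha})$, so $W=\Theta(N^{-1/\max(2,d/\alpha)})$. Implied constants may depend on $d$ and $\alpha$ in statements about the Hölder case. Elsewhere they are absolute.

Besides the Hoeffding and Chernoff bounds, we use three standard results.

- **Hedge** [7, Theorem 2.2]. Let $X$ be finite, and let $g_1,\dots,g_T$ be functions on $X$ with values in a known interval of length $A$. A deterministic rule chooses each distribution $p_s$ from $g_1,\dots,g_{s-1}$ so that $\sum_s(\langle p_s,g_s\rangle-g_s(x))\le A\sqrt{(T/2)\ln|X|}$ for all $x\in X$.
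- **Efron–Stein** [4]. Let $f$ be a square-integrable function of independent variables, and let $f^{(j)}$ be its value after resampling variable $j$. Then $\operatorname{Var}f\le\frac12\sum_j\mathbf E(f-f^{(j)})^2$.
- **Harris** [4]. If $E$ is an increasing event and $E'$ a decreasing event in independent real variables, then $\Pr(E\cap E')\le\Pr(E)\Pr(E')$.

## 3 An algorithm for the finite-armed case

Both of our algorithms follow one scheme. Fix a set $X\subseteq\mathcal S$ of at most $N$ design points. Let $\mathcal D$ be the set of distributions on $X$ whose probabilities are multiples of $N^{-2}$. Then $\ln|\mathcal D|=O(N\log N)$, and every distribution on $X$ is within $\ell_1$-distance $1/N$ of $\mathcal D$.

A *key* is a pair $\zeta=(\xi,v)\in(0,\infty)^X\times[0,1]$. In a random key the coordinates are independent, each $\xi(x)$ is exponential with mean 1, and $v$ is uniform. Define

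$$
a(p,\zeta)=\arg\min_{x\in X}\ \xi(x)/p(x),
$$

breaking ties in a fixed order. For a random key, $a(p,\zeta)$ has distribution $p$. This is the exponential-clock form of the correlated rounding of [10].

The algorithm contains a fixed *table* of keys $\zeta_{i,t}$, for $i\in[N]$ and $t\in[B]$. Every copy knows the whole table, and so may the adversary. Time is divided into blocks of $B$ trials, as shown in Figure 1.

---

COPY $i$

Initialize **Hedge** on $X$ for $T=\lfloor n/B\rfloor$ rounds.
**for** each of the $T$ blocks
  Round the distribution of **Hedge** to $p_i\in\mathcal D$.
  **for** $t=1,\dots,B$: play $a_{i,t}=a(p_i,\zeta_{i,t})$ and observe its cost.
  From $p_i$, the table and these costs, compute $\hat c_i:X\to[-20,2]$.
  Give $\hat c_i$ to **Hedge**.
**end**
Play a fixed point in any remaining trials.

Figure 1: The scheme shared by the two algorithms

---

Within a block we number the trials $1,\dots,B$ and write $\operatorname{Av}_t$ for the average over them. Put $\bar c=\operatorname{Av}_tC_t$ and $\ell_i=\operatorname{Av}_tC_t(a_{i,t})$. We call $(p_1,\dots,p_N)\in\mathcal D^N$ the *profile* of the block.

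A table and estimator are *$\varepsilon$-accurate* if, for every profile, all admissible $C_1,\dots,C_B$, every $\Gamma\subseteq[N]$ and every $x\in X$,

$$
\sum_{i\in\Gamma}\big(\hat c_i(x)-\bar c(x)\big)\le\varepsilon N, \tag{A}
$$

$$
\sum_{i\in\Gamma}\big(\ell_i-\langle p_i,\hat c_i\rangle\big)\le\varepsilon N. \tag{B}
$$

**Lemma 3.1.** *Suppose that the table and estimator are $\varepsilon$-accurate, and that every point of $\mathcal S$ is within distance $\eta$ of $X$. Then*

$$
R_n^+\le(2\varepsilon+\eta)n+O\big(n/N+\sqrt{nB\log N}+B\big).
$$

*Proof.* Fix the cost sequence. Let $\Gamma$ be the set of copies with positive regret, and let $x\in X$ be within $\eta$ of a best strategy. In each block, (A) and (B) give

$$
\sum_{i\in\Gamma}\big(\ell_i-\bar c(x)\big)\le2\varepsilon N+\sum_{i\in\Gamma}\big(\langle p_i,\hat c_i\rangle-\hat c_i(x)\big).
$$

For each $i$, the last summand totals $O(\sqrt{T\log N}+T/N)$ over the blocks, by the guarantee for **Hedge** and the rounding bound. Sum over blocks and multiply by $B/N$. Replacing $x$ by the best strategy adds at most $\eta n$, and the remaining trials add at most $B$. $\square$

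Tables are obtained by sampling, as in [15]. Our union bounds will not range over cost sequences.

**Lemma 3.2.** *Let $\mathcal F$ be a finite family of measurable $[0,1]$-valued functions of $N$ keys, let $\tau>0$, and let $B>\ln|\mathcal F|/(2\tau^2)$. Some table satisfies*

$$
\operatorname{Av}_tf(\zeta_{1,t},\dots,\zeta_{N,t})\le\mathbf Ef+\tau\qquad\text{for all }f\in\mathcal F,
$$

*where the expectation is over independent random keys.*

*Proof.* By Hoeffding's inequality, a random table fails with probability at most $|\mathcal F|e^{-2B\tau^2}<1$. $\square$

For finitely many arms, the implicit-exploration estimator of [13, 14] suffices.

**Theorem 3.3.** *In the finite-armed case with $K\le N$ and $n\ge N^6$, some algorithm with $N$ seeds has $R_n^+=O(n\sqrt{K/N})$ on every admissible cost sequence.*

*Proof.* Take $X=\mathcal S$ and $\gamma=(KN)^{-1/2}\ge1/N$. Put

$$
w_i(x)=\frac{\mathbf 1[a(p_i,\zeta_i)=x]}{p_i(x)+\gamma},\qquad
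\hat c_i(x)=\operatorname{Av}_t\,w_{i,t}(x)\,C_t(a_{i,t}),
$$

where $w_{i,t}$ is $w_i$ evaluated at $\zeta_{i,t}$.

For nonempty $\Gamma$, let $F=\sum_{i\in\Gamma}(w_i(x)-1)$ and $s=\sum_{i\in\Gamma}(p_i(x)+\gamma)^{-1}$. With random keys, $\mathbf EF=-\gamma s$ and $\operatorname{Var}F\le s$. Since $(z-y)_+\le z^2/(4y)$ for $y>0$, we get $\mathbf EF_+\le1/(4\gamma)$.

Apply Lemma 3.2 with $\tau=1/N$ to all the functions $\gamma F_+/N$ and $\gamma w_i(x)$, over all profiles. There are $e^{O(N^2\log N)}$ of them. We obtain a table with $B=O(N^4\log N)$ for which $\operatorname{Av}_tF_+\le5/(4\gamma)$ and $\operatorname{Av}_tw_{i,t}(x)\le2$. In particular, $0\le\hat c_i\le2$.

The left side of (A) is $\operatorname{Av}_t\,C_t(x)F\le5/(4\gamma)$. For (B),

$$
\ell_i-\langle p_i,\hat c_i\rangle=\operatorname{Av}_t\frac{\gamma\,C_t(a_{i,t})}{p_i(a_{i,t})+\gamma}\le\gamma\sum_x\operatorname{Av}_tw_{i,t}(x)\le2\gamma K .
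$$

Lemma 3.1 now applies with $\varepsilon=2\sqrt{K/N}$ and $\eta=0$. Its remaining terms are $O(n/\sqrt N)$ when $n\ge N^6$. $\square$

## 4 Lower bounds

Suppose that a region looks bad. An algorithm with low regret can visit it only rarely. The adversary can then select many copies and make the region good whenever none of them is there. These copies never notice the change.

For $0<\Delta\le1$, let $z_0,z_1,\dots$ be points at pairwise distance at least $\Delta$. The open balls $O_k$ of radius $\Delta/2$ around them are disjoint. Put

$$
\beta_k(x)=\big(\Delta/2-\rho(x,z_k)\big)_+ .
$$

For coefficients $s_k\in[0,1]$, the function $1-\sum_ks_k\beta_k=1-\max_ks_k\beta_k$ is admissible.

**Theorem 4.1.** *For every $n$ and every algorithm with $N$ seeds, some admissible cost sequence gives $R_n^+\ge nW/32$.*

*Proof.* Let $R$ be the supremum of $R_n^+$ over admissible sequences. Fix $\Delta$ and use $K=\min(\mathcal P(\Delta),N)\ge2$ points $z_0,\dots,z_{K-1}$. It suffices to prove $R\ge\Delta n\sqrt{K/N}/32$.

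First run all copies with the cost function $C=1-\beta_0/2$ in every trial. Let $T_{i,k}$ be the set of times at which copy $i$ plays in $O_k$. No trial has negative regret, and a trial in $O_k$ with $k\ge1$ has regret $\Delta/4$. Hence some $k\ge1$ satisfies

$$
\frac1N\sum_i|T_{i,k}|\le\frac{4R}{\Delta(K-1)}\le\frac{8R}{\Delta K}.
$$

Let $m=\lfloor\sqrt{KN}\rfloor$, so that $\sqrt{KN}/2\le m\le N$. Let $G$ consist of the $m$ copies with the smallest $|T_{i,k}|$, and let $U=\bigcup_{i\in G}T_{i,k}$. Then $|U|\le8mR/(\Delta K)$. If $|U|>n/4$, it follows that $R>\Delta Kn/(32m)\ge\Delta n\sqrt{K/N}/32$.

Otherwise, consider the sequence that uses $C$ at times in $U$ and $C-\beta_k$ at all other times. By induction on time, each copy in $G$ plays and observes exactly what it did in the first run. Its total cost is therefore at least $n(1-\Delta/4)$. The point $z_k$ has total cost at most $n(1-3\Delta/8)$. Thus

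$$
R\ge\frac mN\cdot\frac{\Delta n}8\ge\frac{\Delta n}{16}\sqrt{K/N}.\qquad\square
$$

The copies outside $G$ may have negative regret in this construction, which is why the theorem concerns $R_n^+$. When there are more balls than copies, the adversary can defeat all copies at once.

**Theorem 4.2.** *Suppose that $\mathcal P(\Delta)\ge2N$. For every $n$ and every algorithm with $N$ seeds, some admissible cost sequence gives $R_n\ge\Delta n/4$. This holds even if the whole cost function is revealed after each trial.*

*Proof.* Use $2N$ balls. The plays of all copies at time $t$ are determined by $C_1,\dots,C_{t-1}$. We may therefore define, in advance, $C_t=1-\sum\beta_k$, where the sum is over the balls in which no copy plays at time $t$. Every copy pays $n$ in total. At least half of the balls are empty at each time, so some ball is empty at least $n/2$ times. Its center has total cost at most $n-\Delta n/4$. $\square$

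## 5 An algorithm for the continuum-armed case

Continuity alone does not improve the estimator of Section 3. The adversary can raise all costs by a common amount whenever unusually many copies visit the best design point. If each copy visits it with probability $p\ge1/N$, this biases importance-weighted estimates by about $(Np)^{-1/2}$, without changing any Lipschitz constant.

The attack would fail if copies visiting a region at the same time divided a fixed total weight among themselves, as in multiple importance sampling [17]. However, a copy does not know the distributions used by the others. It will therefore compute its share under *every* hypothesis about the others and keep the smallest resulting estimate. Condition (A) will then hold for any table. The work lies in showing that this optimism costs little in (B).

**Cells.** Let $h\ge0$ be the least integer with $2^{-(h+1)}\le W$. Let $Z_0$ be a single point. For $1\le l\le h$, let $Z_l$ be a maximal set with pairwise distances at least $2^{-l}$, and give each of its points a nearest point of $Z_{l-1}$ as its parent. For these $l$ we have $2^{-l}>W$, so the definition of $W$ gives $|Z_l|<N$ and $4^{-l}|Z_l|\le NW^2$.

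Take $X=Z_h$. Every point of $\mathcal S$ is within $2W$ of $X$. Group the points of $X$ by their ancestor in $Z_l$ to get a partition $\mathcal Q_l$ into *cells of level $l$*. These partitions are nested. Write $Q_l(x)$ for the level-$l$ cell containing $x$, and fix a point $x_Q$ in each cell $Q$. Level-$l$ cells have diameter at most $D_l=4\cdot2^{-l}$, and

$$
D_l^2|\mathcal Q_l|\le V:=16NW^2\quad(0\le l\le h),\qquad D_h\le8W. \tag{1}
$$

Set

$$
\lambda=2\log_2N+2,\qquad M=64\sqrt\lambda\,NW,\qquad m_l=\lceil M/D_l\rceil .
$$

Then $h+1\le\lambda$ and $V/M=W/(4\sqrt\lambda)$.

A level-$l$ cell $Q$ is *heavy* for copy $i$ if $p_i(Q)\ge16\ln N/m_l$. The level-0 cell is always heavy, because $M\ge64\ln N$. Let $l_i(x)$ be the largest $l\le h$ for which $Q_0(x),\dots,Q_l(x)$ are all heavy for $i$.

**Teams.** A *team* for a level-$l$ cell $Q$ is a set $G\subseteq[N]$ of size $m=m_l$, together with distributions $q_j\in\mathcal D$ for $j\in G$, such that

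$$
r\le q_j(Q)<2r\qquad(j\in G)
$$

for some $r\in\{1,\frac12,\frac14,\dots\}$. We call $r$ the *rate*. At most $\lambda$ rates are possible. Given keys $\zeta_j=(\xi_j,v_j)$, define for $j\in G$

$$
I_j=\mathbf 1\big[a(q_j,\zeta_j)\in Q\ \text{ and }\ v_j\le r/q_j(Q)\big],\qquad
\omega_j=\frac{m\,I_j}{\max\{\sum_{k\in G}I_k,\ mr/2\}} .
$$

For all keys,

$$
\sum_{j\in G}\omega_j\le m,\qquad 0\le\omega_j\le2I_j/r. \tag{2}
$$

For random keys the $I_j$ are independent Bernoulli variables of mean $r$. By symmetry and the Chernoff bound,

$$
1\ge\mathbf E\,\omega_j\ge\Pr\Big(\sum_{k\in G}I_k\ge mr/2\Big)\ge1-e^{-mr/8}. \tag{3}
$$

A team *fits* copy $i$ if $i\in G$ and $q_i=p_i$. The other $q_j$ need not be the true distributions. If $Q$ is heavy for $i$, every team that fits $i$ has $mr\ge8\ln N$.

**The estimator.** For each cell $Q$ that is heavy for $i$, let

$$
\theta_i(Q)=\min\ \operatorname{Av}_t\,\omega_{i,t}\,C_t(a_{i,t}).
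$$

The minimum is over all teams for $Q$ that fit $i$, and is $+\infty$ if there are none. The weight $\omega_{i,t}$ is $\omega_i$ evaluated at the table's keys for trial $t$. Copy $i$ can compute $\theta_i(Q)$ from the table and its own observations. It then sets

$$
\hat c_i(x)=\min\Big\{1,\ \min_{l\le l_i(x)}\big(\theta_i(Q_l(x))+4D_l\big)\Big\}-5D_{l_i(x)}\ \in[-20,1]. \tag{4}
$$

**Theorem 5.1.** *Let $\mathcal S$ be a compact metric space of diameter 1, and let $n\ge N^6$. With a suitable table, the algorithm of Figure 1 with estimator (4) has $R_n^+=O(nW\log^{5/2}N)$ on every admissible cost sequence.*

The proof uses three lemmas. The first establishes (A).

**Lemma 5.2.** *For every table, the left side of (A) is at most $10\lambda^2M$.*

*Proof.* We form teams with the true distributions, working from level $h$ up to level 0. At level $l$, the pool consists of the copies $i\in\Gamma$ with $l_i(x)=l$ and those left over from level $l+1$. The cell $Q=Q_l(x)$ is heavy for all of them. Sort the pool by the rate determined by $p_i(Q)$, and form as many disjoint teams as possible. At most $\lambda(m_l-1)\le\lambda M/D_l$ copies are left over.

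A team $G$ formed in this way fits each of its members. If $\omega_{i,t}>0$ then $a_{i,t}\in Q$, so $C_t(a_{i,t})\le C_t(x)+D_l$. By (2),

$$
\sum_{i\in G}\theta_i(Q)\le m_l\big(\bar c(x)+D_l\big).
$$

With (4), this gives

$$
\sum_{i\in G}\big(\hat c_i(x)-\bar c(x)\big)\le5\sum_{i\in G}\big(D_l-D_{l_i(x)}\big).
$$

Only copies left over from level $l+1$ contribute to the right side. The teams of level $h$ thus contribute nothing, and those of any other level contribute at most $5D_l\cdot\lambda M/D_{l+1}=10\lambda M$. At most $\lambda M/4$ copies remain after level 0, and each contributes at most 1. The total is at most $10(h+1)\lambda M$. $\square$

The next lemma says that one key rarely selects two disjoint cells, even when a different distribution is chosen for each cell.

**Lemma 5.3.** *For disjoint $Q,Q'\subseteq X$, distributions $p,p'$ on $X$, and a random key $\zeta$,*

$$
\Pr\big(a(p,\zeta)\in Q,\ a(p',\zeta)\in Q'\big)\le2\,p(Q)\,p'(Q').
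$$

*Proof.* Call the two events $E$ and $E'$. The event $E$ is decreasing in the coordinates $\xi(x)$ with $x\in Q$ and increasing in the others. The same holds for $E'$ and $Q'$. Let $\mathcal G$ be generated by the coordinates outside $Q\cup Q'$. After reversing the order on the coordinates in $Q$, Harris's inequality gives

$$
\Pr(E\cap E'\mid\mathcal G)\le\Pr(E\mid\mathcal G)\Pr(E'\mid\mathcal G).
$$

By Cauchy–Schwarz it suffices to show $\mathbf E[\Pr(E\mid\mathcal G)^2]\le2s^2$, where $s=p(Q)$. This is clear for $s\in\{0,1\}$. Otherwise $Y=\min_{x\notin Q}\xi(x)/p(x)$ is exponential with rate $1-s$. Given all coordinates outside $Q$, the probability of $E$ is $1-e^{-sY}$. By Jensen's inequality,

$$
\mathbf E[\Pr(E\mid\mathcal G)^2]\le\mathbf E(1-e^{-sY})^2=1-2(1-s)+\frac{1-s}{1+s}=\frac{2s^2}{1+s}.\qquad\square
$$

A *selection at level $l$* consists of:

- a profile;
- a set $\mathcal A$ of pairs $(i,Q)$, where $Q\in\mathcal Q_l$ is heavy for $i$;
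- for each such pair, a team for $Q$ that fits $i$.

Teams chosen for different pairs need not be consistent with each other. For the team of $(i,Q)$, write $G^{iQ}$ and $r^{iQ}$ for its members and rate, $I_j^{iQ}$ for its indicators, and $\omega^{iQ}$ for the weight of $i$. Put $I_j^{iQ}=0$ for $j\notin G^{iQ}$. The *mass* of the selection is $\pi=\sum_{\mathcal A}p_i(Q)\le N$.

**Lemma 5.4.** *For a selection at level $l$ of mass $\pi$, and independent random keys, the variable $f=\sum_{\mathcal A}p_i(Q)\,\omega^{iQ}$ satisfies*

$$
|\mathbf Ef-\pi|\le\pi/N,\qquad\operatorname{Var}f\le3000\,N\pi/m_l .
$$

*Proof.* Write $m=m_l$. We may assume that $\mathcal A$ is nonempty, so $m\le N$. The first claim follows from (3) and $mr^{iQ}\ge8\ln N$. Below, all sums over pairs are restricted to $\mathcal A$. Put

$$
S_j=\sum_QI_j^{jQ},\qquad Y_j=\sum_{i\ne j}\sum_Q\frac{I_i^{iQ}\,I_j^{iQ}}{r^{iQ}} .
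$$

For fixed $i$, all the indicators $I_i^{iQ}$ use the same distribution $p_i$. At most one of them is nonzero, so $S_j\in\{0,1\}$.

Consider resampling key $j$. By (2), the terms of $f$ with $i=j$ sum to a number in $[0,4S_j]$. For $i\ne j$, changing $I_j^{iQ}$ changes $p_i(Q)\omega^{iQ}$ by at most

$$
2r^{iQ}\cdot\frac{m\,I_i^{iQ}}{(mr^{iQ}/2)^2}=\frac{8I_i^{iQ}}{mr^{iQ}} .
$$

Hence $|f-f^{(j)}|$ is at most the sum of the values of $4S_j+8Y_j/m$ before and after resampling. The Efron–Stein inequality gives

$$
\operatorname{Var}f\le2\sum_j\mathbf E(4S_j+8Y_j/m)^2\le64\pi+\frac{256}{m^2}\sum_j\mathbf EY_j^2 . \tag{5}
$$

Given key $j$, the inner sums in $Y_j$ are independent for different $i$. The $i$-th has conditional mean $H_{ij}=\sum_QI_j^{iQ}$ and conditional second moment $\sum_QI_j^{iQ}/r^{iQ}$. Therefore

$$
\mathbf EY_j^2\le\#\{(i,Q)\in\mathcal A:\ j\in G^{iQ}\}+N\sum_{i\ne j}\mathbf EH_{ij}^2 .
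$$

For $Q\ne Q'$, Lemma 5.3 gives $\mathbf E\,I_j^{iQ}I_j^{iQ'}\le8r^{iQ}r^{iQ'}$. Since $\sum_{Q'}r^{iQ'}\le1$,

$$
\mathbf EH_{ij}^2\le9\sum_{Q:\ j\in G^{iQ}}r^{iQ}.
$$

Each team has $m$ members, so $\sum_j\mathbf EY_j^2\le m|\mathcal A|+9Nm\pi$. Also $|\mathcal A|\le m\pi$, because each pair has $p_i(Q)\ge1/m$. Substituting in (5) gives $\operatorname{Var}f\le320\pi+2304N\pi/m\le3000N\pi/m$. $\square$

*Proof of Theorem 5.1.* For a signed measure $\mu$ on $X$, let $\|\mu\|$ be the supremum of $|\int C\,d\mu|$ over admissible $C$. We use the chaining bound of Dudley [8]: for every $l\le h$,

$$
\|\mu\|\le2\sum_{k=0}^lD_k\sum_{P\in\mathcal Q_k}|\mu(P)|+D_l\,|\mu|(X). \tag{6}
$$

To verify it, write $C(x)$ as a telescoping sum along the points $x_{Q_0(x)},\dots,x_{Q_l(x)},x$. The first term is a constant in $[0,1]$. For $1\le k\le l$, the $k$-th difference is constant on level-$k$ cells and has absolute value at most $D_{k-1}=2D_k$. The final difference has absolute value at most $D_l$.

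*Step 1: two families of random measures.* Let $[x]$ denote the unit mass at $x$, and let $a_i=a(p_i,\zeta_i)$ for independent random keys. For a profile and a set $\Gamma$, put

$$
\nu=\sum_{i\in\Gamma}\big([a_i]-p_i\big).
$$

Each $\nu(P)$ has mean zero and variance at most $\sum_ip_i(P)$. By (6) with $l=h$, Cauchy–Schwarz and (1),

$$
\mathbf E\|\nu\|\le2\sum_{k=0}^hD_k\sqrt{|\mathcal Q_k|N}+2ND_h=O(\lambda NW). \tag{7}
$$

For a selection at level $l$ of mass $\pi$, put

$$
\mu=\sum_{(i,Q)\in\mathcal A}p_i(Q)\big([x_Q]-\omega^{iQ}[a_i]\big).
$$

By (3), $\mathbf E|\mu|(X)\le2\pi$. For a cell $P$ of level $k\le l$, let $\pi(P)$ be the mass of the pairs with $Q\subseteq P$. Since $\omega^{iQ}$ vanishes unless $a_i\in Q$, Lemma 5.4 applied to these pairs gives

$$
\mathbf E|\mu(P)|\le\pi(P)/N+\sqrt{3000N\pi(P)/m_l}.
$$

Now use (6), Cauchy–Schwarz, (1) and $1/m_l\le D_l/M$:

$$
\begin{aligned}
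\mathbf E\|\mu\|&\le16+2\lambda\sqrt{3000\,VN\,D_l\pi/M}+2D_l\pi\\
&\le3D_l\pi+16+3000\lambda^2VN/M\\
&=3D_l\pi+O(\lambda^{3/2}NW).
\end{aligned}\tag{8}
$$

*Step 2: the table.* For all keys, $\|\nu\|\le2N$. Also $\|\mu\|\le5N$, since $\sum_Qp_i(Q)\omega^{iQ}\le4$ for each $i$.

A selection specifies a level, a profile, and one of at most $(|\mathcal D|+1)^N$ options for each of at most $N^2$ pairs. The two families together therefore have $e^{O(N^4\log N)}$ members. Apply Lemma 3.2 to their norms divided by $5N$, with $\tau=1/(5\sqrt N)$. This gives a table with $B=O(N^5\log N)$ on which the average of each norm exceeds its expectation by at most $\sqrt N\le NW$.

Thus (7) and (8) hold with $\operatorname{Av}_t$ in place of $\mathbf E$. They hold simultaneously for all profiles, sets $\Gamma$ and selections, so these may now be chosen after the costs are known.

*Step 3: condition (B).* Fix a block. For $Q$ heavy for $i$, let $e_i(Q)=\bar c(x_Q)-\theta_i(Q)$. If $Q$ has level $l$ and contains $x$, then

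$$
\theta_i(Q)+4D_l\ge\bar c(x)-\big(e_i(Q)-3D_l\big)_+ .
$$

Since also $1\ge\bar c(x)$, definition (4) implies

$$
\ell_i-\langle p_i,\hat c_i\rangle\le\big(\ell_i-\langle p_i,\bar c\rangle\big)+5\sum_xp_i(x)D_{l_i(x)}+\sum_{l=0}^h\ \sum_{\substack{Q\in\mathcal Q_l\\ \text{heavy for }i}}p_i(Q)\big(e_i(Q)-3D_l\big)_+ . \tag{9}
$$

We sum the three terms over $i\in\Gamma$. The first gives $\operatorname{Av}_t\int C_t\,d\nu_t$, which is $O(\lambda NW)$ by (7) and Step 2.

For the second, if $l_i(x)=l<h$ then $Q_{l+1}(x)$ is not heavy for $i$. The non-heavy cells of level $l+1$ have total $p_i$-mass at most $16|\mathcal Q_{l+1}|D_{l+1}\ln N/M$. By (1),

$$
\sum_xp_i(x)D_{l_i(x)}\le D_h+32h\,\frac{V\ln N}M=O(\lambda^{3/2}W).
$$

The second term thus contributes $O(\lambda^{3/2}NW)$.

For the third, fix $l$. Let $\mathcal A$ consist of the pairs $(i,Q)$ with $i\in\Gamma$, with $Q\in\mathcal Q_l$ heavy for $i$, and with $e_i(Q)>3D_l$. For each pair choose a team attaining $\theta_i(Q)$. This is a selection, and level $l$ contributes

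$$
\sum_{\mathcal A}p_i(Q)\big(e_i(Q)-3D_l\big)=\operatorname{Av}_t\int C_t\,d\mu_t-3D_l\pi=O(\lambda^{3/2}NW),
$$

by (8) and Step 2. There are at most $\lambda$ levels. Hence (B) holds with $\varepsilon=O(\lambda^{5/2}W)$.

*Step 4: conclusion.* By Lemma 5.2, condition (A) also holds with $\varepsilon=O(\lambda^{5/2}W)$. Apply Lemma 3.1 with $\eta=2W$ and $B=O(N^5\log N)$. For $n\ge N^6$, its remaining terms are $O(nN^{-1/2}\log N)=O(nW\log N)$. $\square$

**Corollary 5.5.** *In the Hölder case with $n\ge N^6$, let $\kappa=1/\max(2,d/\alpha)$. The minimax value of $R_n^+$ over algorithms with $N$ seeds is $\Omega(nN^{-\kappa})$ and $O(nN^{-\kappa}\log^{5/2}N)$. If $d\ge2\alpha$, the same bounds hold for $R_n$, under both bandit feedback and full feedback.*

*Proof.* Since $W=\Theta(N^{-\kappa})$, the first claim follows from Theorems 4.1 and 5.1. For the second, use $R_n\le R_n^+$ for the upper bound. For the lower bound, apply Theorem 4.2 with $\Delta$ a sufficiently small constant multiple of $N^{-\alpha/d}$. $\square$

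In particular, the number of random bits necessary and sufficient for $R_n^+\le\varepsilon n$ at all sufficiently large horizons is

$$
\max(2,\,d/\alpha)\,\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))\qquad\text{as }\varepsilon\to0 .
$$

## References

[1] R. AGRAWAL. The continuum-armed bandit problem. *SIAM J. Control and Optimization* 33:1926–1951, 1995.

[2] J.-Y. AUDIBERT AND S. BUBECK. Minimax policies for adversarial and stochastic bandits. In *Proceedings of COLT 2009*.

[3] P. AUER, N. CESA-BIANCHI, Y. FREUND, AND R. SCHAPIRE. The nonstochastic multiarmed bandit problem. *SIAM J. Computing* 32:48–77, 2002.

[4] S. BOUCHERON, G. LUGOSI, AND P. MASSART. *Concentration Inequalities*. Oxford University Press, 2013.

[5] S. BUBECK, Y. LI, Y. PERES, AND M. SELLKE. Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. In *Proceedings of COLT 2020*.

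[6] R. CANETTI, G. EVEN, AND O. GOLDREICH. Lower bounds for sampling algorithms for estimating the average. *Information Processing Letters* 53:17–25, 1995.

[7] N. CESA-BIANCHI AND G. LUGOSI. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[8] R. M. DUDLEY. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics* 40:40–50, 1969.

[9] C. GAN. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.

[10] J. KLEINBERG AND É. TARDOS. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM* 49:616–639, 2002.

[11] R. KLEINBERG. Nearly tight bounds for the continuum-armed bandit problem. In *Advances in Neural Information Processing Systems 17*, 2004.

[12] R. KLEINBERG, A. SLIVKINS, AND E. UPFAL. Bandits and experts in metric spaces. *J. ACM* 66(4), 2019.

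[13] T. KOCÁK, G. NEU, M. VALKO, AND R. MUNOS. Efficient learning by implicit exploration in bandit problems with side observations. In *Advances in Neural Information Processing Systems 27*, 2014.

[14] G. NEU. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *Advances in Neural Information Processing Systems 28*, 2015.

[15] I. NEWMAN. Private vs. common random bits in communication complexity. *Information Processing Letters* 39:67–71, 1991.

[16] C. PODIMATA AND A. SLIVKINS. Adaptive discretization for adversarial Lipschitz bandits. In *Proceedings of COLT 2021*.

[17] E. VEACH AND L. GUIBAS. Optimally combining sampling techniques for Monte Carlo rendering. In *Proceedings of SIGGRAPH 1995*.
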